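\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\eps}{\varepsilon}

\title{Universal approximation by linear excitatory intensity-based\\ neural networks and the reach of the replica-mean-field approach}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Linear Galves-L\"ocherbach networks have only excitatory synapses, and their only nonlinearity is the post-spiking reset. The replica-mean-field approach estimates their stationary rates by cutting them into clusters and matching the input and output rates of these clusters. We show that, in suitably wired networks without relaxation, resets can emulate inhibition to any accuracy. This has three consequences.
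$(i)$ Every nonnegative continuous function on a bounded box of input rates is a uniform limit of transfer functions of excitatory clusters.
$(ii)$ For $K$ neurons without relaxation and with weights written in binary, the stationary rates can be estimated in polynomial time within a factor $2^{O(K)}$, whereas a factor $2^{K^{1-\alpha}}$ is PSPACE-hard for each $\alpha\in(0,1)$. The hard instances have exponentially spread weights.
$(iii)$ At some fixed cluster size, and with weights from a fixed finite set, solving the replica consistency equations to constant accuracy is PPAD-hard.
By contrast, clusters of exchangeable neurons with symmetric inputs have monotone and sublinear transfer functions, for any size, coupling strength and relaxation time. The corresponding consistency equations have exactly one solution that is constant on each cluster. This answers a uniqueness question of Baccelli and Taillefumier for exchangeable pairs with shared inputs and for their homogeneous all-pair model. The case of heterogeneous pairs remains open.
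\end{abstract}

\section{Introduction}

An intensity-based network describes each neuron by a point process whose instantaneous rate depends on the spikes it has received. When this dependence is linear and excitatory, the network is a Hawkes process, and its stationary rates solve a linear system \cite{Hawkes}. Letting each neuron forget its inputs when it spikes gives the linear Galves-L\"ocherbach (LGL) model \cite{GL,BT19}. This looks like a mild change, since a reset only removes excitation from a neuron that has just fired. Yet no general method is known that computes the stationary rates of a finite LGL network efficiently. This work explains why.

\subsection{Background}
Baccelli and Taillefumier approached the problem through replica-mean-field (RMF) limits. One partitions the network into constituents, treats each constituent exactly, and replaces its inputs by independent Poisson processes with self-consistent rates. The order of the limit is the size of the largest constituent. Order one is solved in \cite{BT19}, where higher orders are also proposed, and order two is analyzed in \cite{BT21}. The central object is the transfer function of a constituent, which maps input rates to output rates. In the numerical study of \cite{BT21}, transfer functions increase with the inputs, fixed-point iteration always finds the same solution, and pairs improve on single neurons. Uniqueness of the solution is left there as an open question.

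These observations suggest a program: raise the order until the relevant correlations are captured, while keeping equations that are easy to solve. Its prospects depend on which transfer functions excitatory clusters can have.

\subsection{Aim and contributions}
Our aim is to answer this last question and to draw the consequences for the RMF program. Results $(i)$--$(iii)$ concern networks without relaxation, the class used for the numerical work of \cite{BT21}.

$(i)$ Any finite circuit of exponential clocks that excite and inhibit one another can be emulated by an excitatory LGL cluster (Theorem~\ref{th:emul}). It follows that transfer functions are dense among the nonnegative continuous functions on any bounded box (Theorem~\ref{th:univ}). The largest factor by which more excitation can lower a rate in a cluster of $K$ neurons is $2^{\Theta(K)}$ (Corollary~\ref{cor:supp}).

$(ii)$ An explicit path formula gives every stationary rate within a factor $2^{O(K)}$, whatever the weights (Theorem~\ref{th:bounds}). For weights written in binary, improving this factor to $2^{K^{1-\alpha}}$ is PSPACE-hard (Theorem~\ref{th:pspace}). So, unless $\mathrm{P}=\mathrm{PSPACE}$, no polynomial-time scheme, of replica type or not, is faithful on all LGL networks.

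$(iii)$ There is a fixed order at which solving the RMF equations to constant accuracy is PPAD-hard, even with weights from a fixed finite set (Theorem~\ref{th:ppad}).

$(iv)$ Clusters of exchangeable neurons with symmetric inputs have monotone and sublinear transfer functions, with or without relaxation (Theorem~\ref{th:exch}). At every order, their RMF equations have a unique solution that is constant on each cluster, and fixed-point iteration among such vectors converges to it geometrically (Theorem~\ref{th:uniq}).

Three limitations should be kept in mind. Our constructions use widely separated weights, so $(i)$--$(iii)$ describe what the model can do and not how a typical network behaves. Our RMF results concern the consistency equations, not the convergence of finite-replica systems. Finally, $(iv)$ answers the question of \cite{BT21} only under symmetry, and we do not decide it for heterogeneous pairs.

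\subsection{Methodology}
A strong excitatory spike erases the state of a neuron, but only by making it fire. To obtain inhibition, one must make this forced spike harmless. We do so with a column of $h+1$ neurons. If the first neuron fires by itself, the column runs through a binary countdown and its last neuron emits $2^{h-1}$ spikes. If the whole column is forced to fire from first to last, each reset erases the effect of the earlier spikes, and the last neuron emits a single spike. A weak synapse tells these two outcomes apart. To pass to the stationary regime, a slow Poisson clock restarts the whole cluster, and rate conservation bounds the activity that follows a rare error.

This mechanism relies on the order in which neurons fire. In an exchangeable cluster, swapping two consecutive spikes only permutes the state. We turn this commutation into a monotonicity property of expected spike counts, which gives $(iv)$.

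\subsection{Structure}
Section~\ref{sec:model} defines the model and proves the two-sided rate bounds. Section~\ref{sec:emul} contains the emulation theorem. Section~\ref{sec:transfer} applies it to transfer functions and to finite networks. Section~\ref{sec:rmf} treats the RMF equations. The monotonicity argument is given in the Appendix.

\subsection{Related work}
The Poisson Hypothesis behind first-order RMF limits was proved over finite time horizons in \cite{BDT,Davydov}. Multistability has been obtained in related models with nonlinear intensities, in an RMF setting with inhibition by Yu and Taillefumier \cite{YT} and in a mean-field setting by Ocker \cite{Ocker}. The idea that synchronous excitation can switch off activity is known from the biophysical models of Gutkin et al.\ \cite{Gutkin}.

The computational power of deterministic spiking neurons with thresholds was established by Maass \cite{Maass}, and Sharma and Srivastava proved PSPACE-hardness for discrete neural circuits \cite{SS}. Closest to $(ii)$, Baeumer and Kresin showed that stationarity is undecidable for Hawkes processes with signed weights and rectified intensities \cite{BK}. Our networks have neither thresholds nor negative weights, and they are always ergodic.

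Several tools are borrowed. Our circuits are a variant of Petri nets with reset arcs \cite{DFS}. Enforcing priorities by separating rates is a standard device for stochastic reaction networks \cite{SCWB}. Result $(iii)$ uses the Pure-Circuit problem of Deligkas et al.\ \cite{DFHM}. Propagating inequalities by value iteration comes from queueing theory \cite{Koole}, and the last step of $(iv)$ is the classical argument for monotone sublinear maps \cite{Kras}.

\section{The stationary regime of a neuronal cluster}\label{sec:model}

In this section, we fix the setting and prove estimates that hold for arbitrary weights. Section~\ref{ss:lgl} recalls the model, Section~\ref{ss:eqs} defines the RMF equations, and Section~\ref{ss:bounds} bounds the stationary rates.

\subsection{Linear Galves-L\"ocherbach models}\label{ss:lgl}
An LGL network has $K$ neurons, with weights $\mu_{ij}\ge0$ for $i\ne j$, reset values and base rates $0<r_i\le b_i$, and relaxation times $\tau_i\in(0,\infty]$. Neuron $i$ spikes with stochastic intensity $\lambda_i$. Between spikes, $\dot\lambda_i=(b_i-\lambda_i)/\tau_i$. When $j$ spikes, $\lambda_j$ is set to $r_j$ and every other $\lambda_i$ increases by $\mu_{ij}$. We write $j\to i$ when $\mu_{ij}>0$. The process $(\lambda_i)_i$ is Harris ergodic, and its stationary law has finite exponential moments \cite[Section~2.2]{BT19}. We write $\beta_i=\E[\lambda_i]$ for the stationary rates.

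A network is \emph{without relaxation} if all $\tau_i=\infty$. Then $\lambda_i=r_i+\ell_i$, where the \emph{load} $\ell_i$ is the sum of the weights delivered to $i$ since its last spike. We realize the term $r_i$ by an independent Poisson process of \emph{spontaneous} spikes. The other spikes of $i$ occur with intensity $\ell_i$.

\subsection{Transfer functions and consistency equations}\label{ss:eqs}
A \emph{cluster} is an LGL network that also receives $d$ independent Poisson inputs, with rates $\beta=(\beta_1,\dots,\beta_d)$. Each spike of input $k$ delivers the weight $\mu_{ik}\geq0$ to each neuron $i$. An input of positive rate is itself an LGL neuron without afferents, so the above facts apply. The stationary rate $F_i(\beta)$ of neuron $i$ is its \emph{transfer function}. We write $|\beta|=\sum_k\beta_k$.

\begin{definition}
Consider a partition of an LGL network into constituents. View each constituent $C$ as a cluster whose inputs are the neurons outside $C$. The \emph{RMF equations} are
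\begin{equation}\label{eq:rmf}
\beta_i=F^C_i\big((\beta_k)_{k\notin C}\big)\qquad\text{for all $C$ and all $i\in C$.}
\end{equation}
Their \emph{order} is $\max_C|C|$. An \emph{$\eta$-solution} is a nonnegative vector that satisfies each equation up to an additive error $\eta$.
\end{definition}

At order one these are the equations of \cite{BT19}. At order two they are the pair-partition equations of \cite{BT21}.

\subsection{Two-sided bounds on the stationary rates}\label{ss:bounds}
Our a priori estimates all come from the following consequence of the rate-conservation principle \cite{BB}.

\begin{lemma}\label{lem:load}
In a stationary network without relaxation, let $\ell_{i,J}$ be the part of the load of $i$ delivered by a set $J$ of afferents. Then
\[
\E[\ell_{i,J}]\le\sum_{j\in J}\beta_j
\qquad\text{and}\qquad
\E[\ell_{i,J}^2]\le\sum_{j\in J}\mu_{ij}\beta_j .
\]
\end{lemma}

\begin{proof}
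Rate conservation for $\one_{\{\ell_{i,J}>0\}}$ gives $\E[\lambda_i\one_{\{\ell_{i,J}>0\}}]\le\sum_{j\in J}\beta_j$. Rate conservation for $\ell_{i,J}$ gives $\E[\lambda_i\ell_{i,J}]=\sum_{j\in J}\mu_{ij}\beta_j$. Both claims follow from $\lambda_i\ge\ell_{i,J}$.
\end{proof}

Thus a synapse of weight $\mu$ driven at rate $y$ contributes at most $\psi_\mu(y)=\min(y,\sqrt{\mu y})$ to the rate of its target. Call the smallest weight on a directed cycle its \emph{strength}. Let $s_j$ be the maximum of $r_j$ and of the strengths of the cycles through $j$. Define
\[
\hat\beta_i=\max\ \psi_{\mu_{j_mj_{m-1}}}\circ\dots\circ\psi_{\mu_{j_1j_0}}(s_{j_0}),
\]
where the maximum is over the paths $j_0\to\dots\to j_m=i$ with $m\ge0$. Each $\psi_\mu$ is nondecreasing and at most the identity, so simple paths suffice. Moreover, $\hat\beta_i\ge s_i$ and $\hat\beta_i\ge\psi_{\mu_{ij}}(\hat\beta_j)$. A shortest-path algorithm computes $\log\hat\beta_i$ to within $1$ in polynomial time.

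\begin{theorem}\label{th:bounds}
In every LGL network of $K$ neurons without relaxation,
\[
K^{-1}3^{-K}\,\hat\beta_i\;\le\;\beta_i\;\le\;K^24^K\,\hat\beta_i\qquad\text{for all } i .
\]
\end{theorem}

\begin{proof}
For the upper bound, set $\rho_i=\beta_i/\hat\beta_i$ and $\rho=\max_i\rho_i$, and assume $\rho\ge1$. Call a synapse $j\to i$ fast if $\mu_{ij}>\hat\beta_j$. The lightest synapse of a cycle is never fast, so the fast synapses form an acyclic graph. For a fast synapse, $\hat\beta_j\le\hat\beta_i$, whence $\beta_j\le\rho_j\hat\beta_i$. For any other synapse, $\sqrt{\mu_{ij}\beta_j}=\sqrt{\rho_j}\,\psi_{\mu_{ij}}(\hat\beta_j)\le\sqrt\rho\,\hat\beta_i$. Lemma~\ref{lem:load} now gives
\[
\rho_i\le K\sqrt\rho+\sum_{j\to i\ \text{fast}}\rho_j .
\]
Induction along a topological order yields $\rho\le2^{K-1}K\sqrt\rho$, as required.

For the lower bound, say that $j$ has pace $y$ if, from any stopping time and given the past, the mean wait for the next spike of $j$ is at most $1/y$. This implies $\beta_j\ge y$. Every $j$ has pace $r_j$. Suppose that $j$ lies on a cycle of strength $w$. The successor of the last neuron of the cycle to have fired has load at least $w$. It fires after a mean time at most $1/w$ and passes this property to its own successor. Hence $j$ has pace $w/K$, and so every $j$ has pace $s_j/K$.

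Now let $j$ have pace $y$, and let $j\to i$ have weight $\mu$. After $n$ further spikes of $j$, either $i$ has fired or its load is at least $n\mu$. With $n=\lceil\sqrt{y/\mu}\,\rceil$, the mean wait for $i$ is at most
\[
\frac ny+\frac1{n\mu}\le\frac1y+\frac2{\sqrt{\mu y}}\le\frac3{\psi_\mu(y)} .
\]
Iterate this along an optimal simple path, using $\psi_\mu(cy)\ge c\,\psi_\mu(y)$ for $c\le1$.
\end{proof}

Since $\hat\beta$ is nondecreasing in all parameters, the rates are monotone up to a factor exponential in $K$. The next section shows how much can happen within that factor.

\section{Emulation of inhibition by resets}\label{sec:emul}

In this section, we prove our main technical result. Section~\ref{ss:circ} states it, and Section~\ref{ss:constr} constructs the cluster. Section~\ref{ss:apriori} bounds the rates of the cluster, Section~\ref{ss:script} shows that it rarely departs from its intended behavior, and Section~\ref{ss:out} concludes.

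\subsection{Circuits with inhibition}\label{ss:circ}

\begin{definition}
A \emph{circuit} has a set $\cV$ of $n\ge1$ \emph{rules}, with rates $\gamma_v>0$, and $d\ge0$ inputs. Each rule or input $e$ comes with sets $A_e\subset D_e\subset\cV$, and $v\in D_v$ for every rule $v$. The state is the set $S_t\subset\cV$ of \emph{armed} rules, and $S_0$ is given. Each armed rule $v$ fires at rate $\gamma_v$, and input $k$ fires at rate $\beta_k$. When $e$ fires, the state $S$ becomes $(S\setminus D_e)\cup A_e$. We call this an \emph{event}, and say that $e$ disarms $D_e$ and then arms $A_e$.

The rules in a given set $\cV_{\rm out}\subset\cV$ are \emph{output rules}. For an independent exponential time $T$ of rate $\theta$, the \emph{mean output} is
\[
g_\theta(\beta)=\E\Big[\sum_{v\in S_T\cap\cV_{\rm out}}\gamma_v\Big].
\]
\end{definition}

Disarming is true inhibition, because the rule is silenced without firing. Every finite continuous-time Markov chain is a circuit, with one rule for each transition.

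\begin{theorem}\label{th:emul}
There is an absolute constant $P_0$ with the following property. Let $P\ge P_0$ be a power of two and let $1/P\le\theta\le1$. Consider a circuit with $n+d\le P$ and $\sum_v\gamma_v\le P$. Then there is a cluster without relaxation, with $d$ inputs and $O(n\log P+d)$ neurons, in which the transfer function $F$ of one neuron satisfies
\begin{align}
|F(\beta)-g_\theta(\beta)|&\le(n+8)\theta+1/P &&\text{if } |\beta|\le P^7, \label{eq:approx}\\
F(\beta)&\le P^5\max(1,|\beta|/P^7)^{1/2} &&\text{for all }\beta. \label{eq:global}
\end{align}
\end{theorem}

In the rest of this section, $P$ is as large as needed and all implied constants are absolute.

\subsection{Construction of the cluster}\label{ss:constr}
We use the scales
\[
\Lambda=P^4,\qquad R=P^8,\qquad G=R^5,\qquad L=R^{12},\qquad B=R^{18},\qquad r=R^{-4},
\]
and define $h$ by $L=2^{h-1}$. The cluster has the following neurons.
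\begin{itemize}
\item Each rule $v$ has a \emph{column} $z_{v,0},\dots,z_{v,h}$, a \emph{trigger} $c_v$ and a \emph{relay} $a_v$. We call $z_{v,0}$ the \emph{head} of the column.
\item Each input $k$ has a relay $a_k$. The input itself is denoted by $c_k$.
\item There is a \emph{clock} $c_0$ without afferents, with a relay $a_0$.
\item There are eight \emph{readout} neurons $o_1,\dots,o_8$. The function $F$ is the transfer function of $o_8$.
\end{itemize}
The clock has reset value $\theta$, so its spikes form a Poisson process of rate $\theta$. All other neurons have reset value $r$. The columns, triggers and relays form the \emph{core}. The total number of neurons is $q=O(n\log P+d)$, and $h+2\le q\le R$.

To each rule or input $e$ we attach a \emph{list} $\cL_e$. It consists of the columns of the rules in $D_e$, one after the other and each in increasing order, followed by $a_e$. The list $\cL_0$ of the clock consists of all triggers, then all relays other than $a_0$, then all columns, each in increasing order, and finally $a_0$. Set $A_0=S_0$. The synapses are:
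\[
\begin{array}{lll}
z_{v,i}\to z_{v,j} & \text{for } i<j, & \text{with weight } B^{j+1};\\
z_{v,h}\to c_v & & \text{with weight } G/L;\\
a_e\to z_{v,0} & \text{for } v\in A_e, \text{ including } e=0, & \text{with weight } \gamma_v;\\
c_e\to\text{entry $t$ of }\cL_e & \text{for } e\ne0, & \text{with weight } B^{3q-t};\\
c_0\to\text{entry $t$ of }\cL_0 & & \text{with weight } B^{5q-t};\\
c_v\to o_1 \text{ and } o_t\to o_{t+1} & \text{for } v\in\cV_{\rm out} \text{ and } t<8, & \text{with weight } \Lambda .
\end{array}
\]
Apart from $\theta$ and the $\gamma_v$, all parameters are powers of two with $O(q\log P)$ binary digits.

\subsection{A priori rate estimates}\label{ss:apriori}
Every cycle of the cluster contains a synapse of weight $G/L$. This keeps the stationary rates far below the weights attached to the lists.

\begin{lemma}\label{lem:apriori}
Let $u=\max(1,|\beta|/P^7)$. The stationary rates of the core neurons sum to at most $4R^{21}u$. The rates of $o_7$ and $o_8$ are at most $P^5\sqrt u$.
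\end{lemma}

\begin{proof}
Put $\Sigma=1+\theta+|\beta|+\sum_{v}\beta_{c_v}$. By the first bound of Lemma~\ref{lem:load}, each relay has rate at most $\Sigma$ and each head has rate at most $q\Sigma$. Likewise $\beta_{z_{v,j}}\le\Sigma+\sum_{i<j}\beta_{z_{v,i}}$ for $j\geq1$, so that $\beta_{z_{v,j}}\le2^jq\Sigma\le 2Lq\Sigma$. For a trigger, apply the first bound to the clock and the second bound to $z_{v,h}$. This gives $\beta_{c_v}\le r+\theta+\sqrt{2qG\Sigma}$. Summing over $v$,
\[
\Sigma\le2+2n+|\beta|+n\sqrt{2qG\Sigma}\le2+2n+|\beta|+n^2qG+\Sigma/2 .
\]
Hence $\Sigma\le R^7+2|\beta|\le2R^7u$, and the core rates sum to at most $2Lq^2\Sigma\le4R^{21}u$.

The second bound of Lemma~\ref{lem:load} also gives $\beta_{o_1}\le r+\sqrt{\Lambda\Sigma}$ and $\beta_{o_{t+1}}\le r+\sqrt{\Lambda\beta_{o_t}}$. By induction, $\beta_{o_t}\le4\Lambda\Sigma^{2^{-t}}$. For $t\ge7$ this is at most $4P^4(2P^{56}u)^{1/128}\le P^5\sqrt u$.
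\end{proof}

This proves \eqref{eq:global}. From now on $|\beta|\le P^7$, so that $\sum_v\gamma_v+|\beta|+\theta\le R$.

\subsection{The scripted dynamics}\label{ss:script}
The core is \emph{at rest in state $S$} if each head $z_{v,0}$ has load $\gamma_v\one_{\{v\in S\}}$, and all relays and all other column neurons have load zero. The triggers may carry some \emph{residual} load. A \emph{round} is the time interval between two consecutive clock spikes. The \emph{script} of a round prescribes the following spikes.
\begin{description}
\item[Opening.] The entries of $\cL_0$ fire once each, in order.
\item[Rest.] The next spike is that of an input, of a loaded head, or of the clock. A clock spike ends the round.
\item[Input event.] After a spike of input $k$, the entries of $\cL_k$ fire once each, in order. Rest follows.
\item[Rule event.] After a spike of $z_{v,0}$ at rest, the loaded neuron of largest index in that column fires, repeatedly, until the column is empty. We call this the \emph{countdown}. Then $c_v$ fires, and then the entries of $\cL_v$ fire once each, in order. Rest follows.
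\end{description}

\begin{lemma}\label{lem:script}
Suppose that the script is followed. Whatever the initial loads, the opening leaves the core at rest in state $S_0$. An event $e$ leads from rest in state $S$ to rest in state $(S\setminus D_e)\cup A_e$. In a rule event $v$, the countdown has fewer than $2L$ spikes and adds exactly $G$ to the load of $c_v$. After $j$ events, each residual load is at most $(j+1)G/L$.
\end{lemma}

\begin{proof}
When a column fires in increasing order, every delivery within the column is erased by a later reset. The column ends empty, and its trigger receives $G/L$ once. Hence $\cL_e$ empties the columns of $D_e$, after which $a_e$ loads the heads of $A_e\subset D_e$.

In $\cL_0$, every core neuron fires. Every delivery within the core goes to a later entry, except those from $z_{v,h}$ to $c_v$ and those from $a_0$. This proves the claim about the opening.

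During a countdown, $z_{v,i}$ fires only when all $z_{v,j}$ with $j>i$ are empty, and it then loads all of them. So each $z_{v,j}$ with $j\geq 1$ has load $0$ or $B^{j+1}$, and fires once for every spike of a neuron of smaller index. It therefore fires $2^{j-1}$ times. The total is $2^h-1$ spikes, of which $L$ come from $z_{v,h}$. The resulting load $G$ is erased when $c_v$ fires, so residual loads come only from lists.
\end{proof}

A round \emph{fails} as soon as one of the following occurs.
\begin{enumerate}
\item[(a)] The total core load just before the opening clock spike exceeds $B^2$.
\item[(b)] The number of events exceeds $R^3$.
\item[(c)] An input, the clock or a core neuron emits a spike that the script does not allow. Spontaneous spikes of the core are never allowed.
\end{enumerate}
The readout neurons do not act on the core and cause no failure.

The \emph{scripted process} starts from the same state as the cluster and has the same transitions, except that the spikes in (c) are suppressed. Its readout neurons evolve freely. We couple the two processes so that they agree until the round fails or ends. By Lemma~\ref{lem:script}, the scripted process observed only during its rest periods is exactly the circuit, run up to an exponential time $T$ of rate $\theta$.

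Let $\Prob^0$ be the Palm probability of the clock, extended to carry this coupling. Since the clock has constant intensity, the state just before time $0$ has the stationary law under $\Prob^0$, by Papangelou's theorem \cite{BB}.

\begin{lemma}\label{lem:fail}
The probability $\delta$ under $\Prob^0$ that the round starting at time $0$ fails is at most $20R^{-2}$.
\end{lemma}

\begin{proof}
By Lemma~\ref{lem:apriori} and Markov's inequality, (a) has probability at most $4R^{21}/B^2\le R^{-2}$. Each rest period of the scripted process is ended by the clock with probability at least $\theta/R\ge R^{-2}$. So the mean number of events is at most $R^2$, and (b) has probability at most $e^{-R}\le R^{-2}$.

The probability that the failure is of type (c) is at most the expected integral of the suppressed intensity along the scripted process, stopped at (a) or (b). Until then, the residual loads sum to at most $n(R^3+1)G/L\le R^{-3}$, and the spontaneous intensity is at most $qr\le R^{-3}$. A step of the script with prescribed intensity at least $w$ and suppressed intensity at most $w'$ contributes at most $w'/w$. There are three contributions.

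\emph{Rest periods.} Their mean total length is $1/\theta\le R$. They contribute at most $2R^{-2}$.

\emph{Trigger spikes in rule events.} Here $w=G$. The suppressed intensity comes from heads, inputs, the clock, residual loads and spontaneous spikes, so $w'\le2R$. These steps contribute at most $R^2\cdot2R/G=2R^{-2}$.

\emph{Countdown steps and list steps.} Take $w=B^{j+1}$ when $z_{v,j}$ is due in a countdown. Take $w=B^{3q-t}$ or $w=B^{5q-t}$ when entry $t$ of $\cL_e$ or of $\cL_0$ is due. In a countdown, every other core neuron has load at most $w/B$. In a list, the load of any other core neuron consists of at most $q+2$ terms, each at most $w/B$:
\begin{itemize}
\item the weight it received as a later entry of the list;
\item its load before the list began, which is at most $B^2$;
\item at most $q$ deliveries from earlier entries, each at most $B^{q}$ in $\cL_e$ and at most $B^{3q}$ in $\cL_0$.
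\end{itemize}
Inputs, the clock and spontaneous spikes add at most $2R\le w/B$. In all cases $w'/w\le3q^2/B\le3R^{-16}$. The mean number of such steps is at most $q+R^2(2L+q)\le4R^{14}$, so they contribute at most $12R^{-2}$.

The five bounds sum to $18R^{-2}$.
\end{proof}

\subsection{Stationary rate of the output neuron}\label{ss:out}

\begin{proof}[Proof of Theorem~\ref{th:emul}]
It remains to prove \eqref{eq:approx}. In the stationary regime, let $\cB$ be the event that the current round has already failed. After a failure, the mean remaining length of the round is at most $1/\theta$. The Palm inversion formula therefore gives $\Prob(\cB)\le\delta$. Let $Z$ be the number of spikes of $o_8$ in a round before any failure. Then
\begin{equation}\label{eq:split}
F(\beta)=\theta\,\E^0[Z]+\E[\lambda_{o_8}\one_{\cB}] .
\end{equation}
Lemmas~\ref{lem:load} and~\ref{lem:apriori} give $\E[\ell_{o_8}^2]\le\Lambda\beta_{o_7}\le P^9$. As $\delta\le20P^{-16}$, the last term of \eqref{eq:split} is at most $r+\sqrt{P^9\delta}=O(P^{-3})$.

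Let $Z^*$ be the number of output events of the scripted process. By the definition of the mean output, $\theta\,\E^0[Z^*]=g_\theta(\beta)\le P$. Moreover, $Z^*$ is dominated by a Poisson process of rate $P$ evaluated at time $T$, so $\theta^2\,\E^0[(Z^*)^2]\le3P^2$.

Before failure, $o_1$ receives at most $n+Z^*$ deliveries. In any time interval, the non-spontaneous spikes of a neuron outnumber the deliveries it receives by at most one. Applying this to the eight readout neurons gives
\[
\theta\,\E^0[Z]\le g_\theta(\beta)+(n+8)\theta+8r .
\]

For the lower bound, consider the trigger spike of an output event in the scripted process. From then on, $o_1,\dots,o_8$ fire in succession, each with intensity at least $\Lambda$. The next output event, or the end of the round, occurs with intensity at most $P+1$. So $o_8$ fires first with probability at least $1-8(P+1)/\Lambda$. Distinct output events account in this way for distinct spikes of $o_8$, and all of them are counted by $Z$ if the round does not fail. By the Cauchy--Schwarz inequality,
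\[
\theta\,\E^0[Z]\ge g_\theta(\beta)-\frac{8P(P+1)}{\Lambda}-\sqrt{3P^2\delta}=g_\theta(\beta)-O(P^{-2}) .
\]
Inserting these bounds in \eqref{eq:split} proves \eqref{eq:approx} for large $P$.
\end{proof}

\section{The cluster-transfer function}\label{sec:transfer}

In this section, we apply Theorem~\ref{th:emul} to three circuits. Section~\ref{ss:univ} proves universality, Section~\ref{ss:supp} determines how much inhibition a cluster of given size can produce, and Section~\ref{ss:pspace} proves that stationary rates are hard to compute.

\subsection{Universality}\label{ss:univ}

\begin{theorem}\label{th:univ}
Let $f:[0,M]^d\to[0,\infty)$ be continuous and let $\eps>0$. There is a cluster without relaxation in which the transfer function $F$ of one neuron satisfies $|F-f|\le\eps$ on $[0,M]^d$.

More precisely, extend $f$ by $f(\beta)=f(\beta_1\wedge M,\dots,\beta_d\wedge M)$. For every large enough power of two $P$, the cluster can be chosen so that \eqref{eq:global} holds and $|F(\beta)-f(\beta)|\le\eps$ whenever $|\beta|\le P^7$.
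\end{theorem}

\begin{proof}
We build a circuit that estimates each input rate from $N$ Bernoulli trials. It has one rule of rate $1$ for every binary word $s$ of length $1\le|s|\le dN$, and one output rule $s^*$ for every word of length $dN$. Initially the words $0$ and $1$ are armed. Rule $s$ disarms all rules. It then arms $s0$ and $s1$ if $|s|<dN$, and $s^*$ otherwise. An output rule disarms and rearms only itself. Input $k$ arms nothing, and disarms the words that end in $0$ and satisfy $(k-1)N<|s|\le kN$.

The circuit thus writes a random word and then stays in the corresponding output rule. In the $k$th block of $N$ letters, the letter $0$ is chosen exactly when its rule fires before both the competing rule and input $k$. This has probability $p_k=1/(2+\beta_k)$, independently for each letter. Let $\hat p_k(s)$ be the frequency of $0$ in the $k$th block of $s$. Define
\[
\phi(p)=f\big((1/p_1-2)_+,\dots,(1/p_d-2)_+\big),
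\]
which extends continuously to $[0,1]^d$, and give $s^*$ the rate $\phi(\hat p(s))+\eps/4$.

Each $\hat p_k$ has mean $p_k$ and variance at most $1/(4N)$. By uniform continuity of $\phi$, we can fix $N$ so that $|\E[\phi(\hat p)]-f(\beta)|\le\eps/4$ for all $\beta$. This fixes the circuit. Each letter is written at rate at least $1$, so the word is incomplete at time $T$ with probability at most $dN\theta$. Hence
\[
|g_\theta(\beta)-f(\beta)|\le\eps/2+(\|f\|_\infty+\eps)\,dN\theta .
\]
Choose $\theta$ small and then $P$ large, and apply Theorem~\ref{th:emul}.
\end{proof}

In particular, neither monotonicity nor sublinearity holds for general excitatory clusters.

\subsection{The strength of inhibition}\label{ss:supp}
The logarithmic overhead in Theorem~\ref{th:emul} cannot be avoided.

\begin{corollary}\label{cor:supp}
Let $I(K)$ be the supremum of $F_i(\beta)/F_i(\beta')$ over $0<\beta\le\beta'$ and over all neurons $i$ of all clusters without relaxation that have one input and at most $K$ neurons. Then $\log I(K)=\Theta(K)$ as $K\to\infty$.
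\end{corollary}

\begin{proof}
Count the input as a neuron. Since $\hat\beta_i$ is nondecreasing in the input rate, Theorem~\ref{th:bounds} gives $I(K)\le(K+1)^312^{K+1}$.

Conversely, take a circuit with a single output rule of rate $1$, which is initially armed, rearms itself, and is disarmed by the input. Then $g_\theta(\beta)=\theta/(\theta+\beta)$. With $\theta=1/P$, Theorem~\ref{th:emul} gives a cluster of $O(\log P)$ neurons with $F(1/P)\ge1/2-10/P$ and $F(1)\le11/P$.
\end{proof}

\subsection{Hardness of the stationary rates}\label{ss:pspace}
A cluster without inputs is an ordinary finite network, so Theorem~\ref{th:emul} also bears on the problem that the RMF approach was designed to solve.

\begin{theorem}\label{th:pspace}
Fix $\alpha\in(0,1)$. Given an LGL network of $K$ neurons without relaxation, with rational parameters written in binary, and given a neuron $i$, it is PSPACE-hard to distinguish
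\[
\beta_i\ge1/2\qquad\text{from}\qquad\beta_i\le2^{-K^{1-\alpha}} .
\]
\end{theorem}

\begin{proof}
Take a PSPACE-complete language. It is decided by a deterministic one-tape machine with tape alphabet $\{0,1\}$, which uses polynomially many cells and halts within $N$ steps, where $\log N$ is polynomial in the input length. Let $u$ range over the pairs made of a nonhalting control state and a head position $j(u)$. We use a circuit without inputs and with three kinds of rules.
\begin{itemize}
\item A \emph{memory rule} $m_{j,a}$, of rate $\Gamma$, records that cell $j$ holds the bit $a$. It rearms itself and disarms the control rules $(u,1-a)$ with $j(u)=j$.
\item A \emph{control rule} $(u,a)$, of rate $1$, performs the move of the machine from $u$ on reading $a$. It disarms all control rules, the output rule and both memory rules of cell $j(u)$. It arms the memory rule of the bit written. It also arms $(u',0)$ and $(u',1)$ if the machine moves to $u'$, or the output rule if the machine accepts.
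\item The \emph{output rule} has rate $1$ and rearms itself.
\end{itemize}
The set $S_0$ consists of the memory rules of the initial tape and the two control rules of the initial pair. The number $n$ of rules is polynomial.

At each move, the wrong control rule fires before being disarmed with probability at most $1/\Gamma$. The time $T$ expires during the move with probability at most $\theta$. Therefore $|g_\theta-\one_{\rm accept}|\le N(1/\Gamma+\theta)$.

Let $\eps=2^{-M}$. Let $\Gamma$ be the least power of two that is at least $(N+n+8)/\eps$, let $\theta=1/\Gamma$, and let $P$ be the least power of two that is at least $\max(P_0,n\Gamma)$. Theorem~\ref{th:emul} gives a network whose output rate is within $4\eps$ of $\one_{\rm accept}$. It has $K=O(n(M+\log N+\log n))$ neurons. Take $M=\lceil(n+\log N)^{2/\alpha}\rceil$. Then $K=O(M^{1+\alpha/2})$, so $K^{1-\alpha}\le M-2$ for all long enough inputs. The network of Section~\ref{ss:constr} can be written down in polynomial time.
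\end{proof}

Applying the theorem with $\alpha/2$ shows that estimating $\beta_i$ within a factor $2^{K^{1-\alpha}}$ is PSPACE-hard. By Theorem~\ref{th:bounds}, a factor $2^{O(K)}$ is attained in polynomial time. The exponent of $K$ is thus sharp.

\section{Higher-order replica-mean-field equations}\label{sec:rmf}

In this section, we return to the equations \eqref{eq:rmf}. Section~\ref{ss:general} shows that they can encode general fixed-point problems. Section~\ref{ss:exch} identifies a class of constituents for which they remain well behaved at every order.

\subsection{General constituents}\label{ss:general}
Consider a continuous map $f:[0,1]^d\to[0,1]^d$, extended as in Theorem~\ref{th:univ}. We assume that $f_i$ does not depend on $x_i$. Any fixed-point problem can be put in this form by doubling the variables.

\begin{lemma}\label{lem:fixed}
For every $\eps>0$ there is a network without relaxation, partitioned into $d$ constituents with one output neuron each, with the following properties. For $\eta\le1$, the output rates $x$ of any $\eta$-solution of \eqref{eq:rmf} satisfy $\|x-f(x)\|_\infty\le\eta+\eps$. Conversely, every fixed point of $f$ is the vector of output rates of an $\eps$-solution.
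\end{lemma}

\begin{proof}
Apply Theorem~\ref{th:univ} to each $f_i$, viewed as a function of the variables on which it depends, with a common $P$. Feed each cluster with the corresponding output neurons. Each cluster has at most $P$ inputs. If $m$ is the largest output rate in an $\eta$-solution, \eqref{eq:global} gives $m\le1+P^5\max(1,m/P^6)^{1/2}$. This forces $m\le P^6$. Every cluster then has total input rate at most $P^7$, so its transfer function is within $\eps$ of $f_i(x)$.

For the converse, assign a fixed point of $f$ to the output neurons. Assign to every other neuron the value of its transfer function.
\end{proof}

\begin{theorem}\label{th:ppad}
There are an integer $q_0$ and a finite set of rational numbers for which the following problem is PPAD-hard. Given an LGL network without relaxation, with parameters in that set, and a partition of order at most $q_0$, find a $\frac1{20}$-solution of \eqref{eq:rmf}. The instances produced by the reduction always have such a solution.
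\end{theorem}

\begin{proof}
We reduce from Pure-Circuit, which is PPAD-complete \cite[Theorem~2.1]{DFHM}. An instance is a set of nodes and a set of gates. Each gate involves three distinct nodes, and each node is an output of exactly one gate. One must give the nodes values in $\{0,1,\bot\}$ that satisfy all gates, which are of two types.
\begin{itemize}
\item NOR has inputs $u,v$ and output $w$. If both inputs are $0$, the output is $1$. If some input is $1$, the output is $0$.
\item PURIFY has input $u$ and outputs $v,w$. At least one output is in $\{0,1\}$. If the input is in $\{0,1\}$, both outputs equal it.
\end{itemize}
Let $\chi_{a,b}$ equal $0$ below $a$, equal $1$ above $b$, and be affine in between. For a NOR gate, set $f_w=1-\chi_{0.1,0.9}(\max(x_u,x_v))$. For a PURIFY gate, set $f_v=\chi_{0.1,0.5}(x_u)$ and $f_w=\chi_{0.5,0.9}(x_u)$.

Apply Lemma~\ref{lem:fixed} with $\eps=\eta=1/20$. Only three functions occur, so the network is made of copies of three fixed clusters, whose parameters can be taken rational. A $\frac1{20}$-solution exists by Brouwer's theorem and the lemma. Any such solution satisfies $\|x-f(x)\|_\infty\le0.1$. Read a rate at most $0.1$ as $0$, a rate at least $0.9$ as $1$, and any other rate as $\bot$. All gates are then satisfied.
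\end{proof}

The constant $q_0$ given by this proof is very large, and we have not tried to reduce it.

\subsection{Exchangeable constituents}\label{ss:exch}
We now allow relaxation. A cluster is \emph{exchangeable} if its neurons share the same $\tau$, $b$ and $r$, and all its internal weights are equal. A finite family of inputs is \emph{balanced} if the multiset of their weight vectors is invariant under permutations of the cluster. One example is a single input that reaches all neurons with the same weight. Another is a family of private inputs, one for each neuron, with equal weights.

\begin{theorem}\label{th:exch}
Let an exchangeable cluster of any size be driven by $d$ balanced families, where all inputs of family $k$ have rate $\beta_k$. The common stationary rate $F(\beta)$ of its neurons is nondecreasing in $\beta$, and
\begin{equation}\label{eq:sub}
F(c\beta)\le cF(\beta)-(c-1)r\qquad\text{for all } c\ge1 .
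\end{equation}
\end{theorem}

The proof is given in the Appendix.

\begin{theorem}\label{th:uniq}
Consider a partition into exchangeable constituents, such that the neurons of each constituent form a balanced family of inputs for every other one. Then \eqref{eq:rmf} has exactly one solution that is constant on each constituent. Fixed-point iteration converges to it geometrically from every nonnegative vector that is constant on each constituent.

If each neuron projects with equal weights onto all members of each constituent other than its own, then \eqref{eq:rmf} has no other solution.
\end{theorem}

\begin{proof}
The right-hand side of \eqref{eq:rmf} defines a map $\Phi$ on the vectors that are constant on each constituent. Let $r_*=\min_ir_i$ and $W=\max_i\sum_j\mu_{ij}$, and take any $M\ge W+\max_ib_i$. Rate conservation for $\lambda_i$ within a cluster reads
\[
\E[\lambda_i^2]=(b_i-\beta_i)/\tau_i+r_i\beta_i+\sum_j\mu_{ij}\beta_j .
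\]
If the inputs of a constituent were at most $M$ and its common rate $F$ exceeded $M$, this would give $F^2\le(r_i+W)F$, a contradiction. So $\Phi$ sends vectors with entries in $[0,M]$ to vectors with entries in $[r_*,M]$.

For two vectors with entries in $[r_*,M]$, let $c(\beta,\beta')$ be the least $c$ such that $\beta'\le c\beta$ and $\beta\le c\beta'$. Theorem~\ref{th:exch} gives $\Phi(\beta')\le\Phi(c\beta)\le c\,\Phi(\beta)-(c-1)r_*$, and symmetrically. Since $\Phi\le M$,
\[
c\big(\Phi(\beta),\Phi(\beta')\big)-1\le(1-r_*/M)\big(c(\beta,\beta')-1\big).
\]
Thus $\Phi$ is continuous on this box, its iterates converge geometrically, and it has exactly one fixed point there. As $M$ is arbitrarily large, the first two claims follow.

Under the last hypothesis, each single input is balanced. The members of a constituent then have the same transfer function, so every solution is constant on each constituent.
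\end{proof}

At order two, this proves uniqueness for the pair-partition equations of \cite{BT21} whenever the two neurons of each pair are exchangeable and have the same external afferent weights. The outgoing weights and the coupling strengths are arbitrary. The same contraction applies to the homogeneous all-pair model of \cite{BT21}. That model is the scalar equation $\beta=F(\beta)$ for a symmetric pair with one balanced family of private inputs, so it also has exactly one solution. Whether heterogeneous pairs can produce several solutions is not decided by our results.

\appendix
\section{Proof of Theorem~\ref{th:exch}}

Here we compare expected spike counts over a finite horizon. Section~\ref{ss:leak} removes relaxation, Section~\ref{ss:cone} proves monotonicity, and Section~\ref{ss:color} proves sublinearity. Throughout, $q$ is the size of the cluster.

\subsection{Relaxation as randomness in the weights}\label{ss:leak}
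Suppose that $\tau<\infty$. A delivery of weight $w$ at time $s$ adds $we^{-(t-s)/\tau}$ to the intensity of its target, until the target spikes. A Poisson process with this intensity consists of a Poisson$(w\tau)$ number of independent points, at exponential delays of rate $1/\tau$. The law of the spike trains is therefore unchanged if the delivery does not relax but has the random weight $\tau^{-1}\mathrm{Poisson}(w\tau)$. Similarly, the intensity $(b-r)(1-e^{-(t-s)/\tau})$ that builds up after a spike at time $s$ is produced by a private Poisson input of rate $b-r$ and weight $1/\tau$. We call these inputs \emph{auxiliary}.

For every $\tau\le\infty$, we may thus work with the following jump process of loads $\ell\in[0,\infty)^q$. Neuron $i$ spikes at rate $r+\ell_i$. This sets $\ell_i$ to $0$ and adds i.i.d.\ nonnegative variables to the other loads. Each balanced family, and the family of auxiliary inputs, adds an exchangeable nonnegative random vector to $\ell$ at Poisson times. Let $\nu$ be the total input rate.

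Let $V_t(\ell)$ be the expected number of spikes of the cluster in $[0,t]$. The generator of the original model gives
\[
\frac{d}{dt}\sum_i\E[\lambda_i]\le C\Big(1+\sum_i\E[\lambda_i]\Big)-\sum_i\E[\lambda_i^2]
\]
for some constant $C$, so the time averages of $\E[\lambda_i^2]$ are bounded. Together with ergodicity, this yields
\begin{equation}\label{eq:lim}
\lim_{t\to\infty}V_t(0)/t=qF(\beta).
\end{equation}

\subsection{Monotonicity}\label{ss:cone}

\begin{lemma}\label{lem:mono}
The expected count $V_t(\ell)$ is nondecreasing in $\ell$ and in $\beta$.
\end{lemma}

\begin{proof}
First cap all loads at a level $H$. For a bounded function $V$ on $[0,H]^q$, let $\cR_iV(\ell)$ be the expectation of $V$ just after a spike of neuron $i$ from state $\ell$. Let $\cA V(\ell)$ be its expectation just after an input. Uniformize the chain at rate $U=\nu+q(r+H)$. Then $V_t$ is a Poisson mixture of the iterates $\cT^m0$, where
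\[
\cT V=\frac1U\Big(\nu\cA V+\sum_j\cT_jV\Big),\qquad
\cT_jV=(r+\ell_j)(1+\cR_jV)+(H-\ell_j)V .
\]
Let $\cK$ be the convex set of symmetric nondecreasing functions such that
\begin{equation}\label{eq:cone}
1+\cR_iV\ge V\qquad\text{for all } i .
\end{equation}
It contains $0$. We show that $\cT$ preserves it. Let $V\in\cK$. Symmetry of $\cT V$ is clear. The functions $\cA V$ and $\cR_jV$ are nondecreasing. By \eqref{eq:cone}, raising $\ell_j$ in the coefficients of $\cT_jV$ moves weight to the larger term. So $\cT V$ is nondecreasing.

We check \eqref{eq:cone} for $\cT V$ term by term. An input that follows a spike leaves larger loads than one that precedes it. Hence
\[
\cR_i\cA V\ge\cA\cR_iV\ge\cA V-1 .
\]
Next, let $j\ne i$. The state after spikes of $i$ and then $j$ has the same law as the state after spikes of $j$ and then $i$, up to exchanging the coordinates $i$ and $j$. Since $V$ is symmetric, $\cR_i\cR_jV=\cR_j\cR_iV\ge\cR_jV-1$. A spike of $i$ does not lower $\ell_j$, so
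\[
\cR_i\cT_jV\ge(r+\ell_j)(1+\cR_i\cR_jV)+(H-\ell_j)\cR_iV\ge\cT_jV-(r+H).
\]
Finally, \eqref{eq:cone} gives $(r+H)V\le\cT_iV\le(r+H)(1+\cR_iV)$, so
\[
\cR_i\cT_iV\ge(r+H)\cR_iV\ge\cT_iV-(r+H).
\]
Summing these bounds gives $\cR_i\cT V\ge\cT V-1$. Therefore $V_t\in\cK$.

If $\beta'\ge\beta$, uniformize both chains at the same rate by giving the first one extra inputs of weight zero. Then $\cT'V\ge\cT V$ for every nondecreasing $V$, and induction gives $V_t'\ge V_t$.

It remains to let $H\to\infty$. The capped and uncapped chains agree until some load exceeds $H$. Both spike counts are dominated by that of the chain without resets. The latter is a linear branching process with immigration, and its count is integrable on bounded intervals. Dominated convergence concludes the proof.
\end{proof}

\subsection{Sublinearity}\label{ss:color}
By Lemma~\ref{lem:mono} and \eqref{eq:lim}, $F$ is nondecreasing. To prove \eqref{eq:sub}, run the cluster from $\ell=0$ with input rates $c\beta$. Attribute each non-spontaneous spike to one of the deliveries that make up the current load, with probability proportional to its weight. Following these attributions backward, each spike has a root, which is a spontaneous spike, an auxiliary input or an external input. Let $Y_1$ be the expected number of spikes in $[0,t]$ with an external root, and let $Y_0$ be the expected number of the other spikes. Then $Y_0\ge qrt$.

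Color each external input spike red with probability $1/c$, independently, and blue otherwise. Color all other roots red. Spikes and deliveries inherit the color of their root. The expected number of red spikes in $[0,t]$ is $Y_0+Y_1/c$.

Between blue spikes, the red loads $\ell^{\rm red}$ evolve exactly as the loads of the cluster with input rates $\beta$. A blue spike sets one red load to zero and has no other effect on them. Let $V_t$ refer to the input rates $\beta$, and let $N^{\rm red}(s)$ count the red spikes up to time $s$. Since $V_t$ is nondecreasing,
\[
N^{\rm red}(s)+V_{t-s}\big(\ell^{\rm red}(s)\big),\qquad 0\le s\le t,
\]
is a nonnegative supermartingale. Hence $Y_0+Y_1/c\le V_t(0)$, and
\[
Y_0+Y_1\le cV_t(0)-(c-1)qrt .
\]
Dividing by $qt$ and using \eqref{eq:lim} gives \eqref{eq:sub}. \qed

\begin{thebibliography}{99}

\bibitem{BB} F.~Baccelli and P.~Br\'emaud, \emph{Elements of Queueing Theory}, 2nd ed., Springer, 2003.

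\bibitem{BDT} F.~Baccelli, M.~Davydov, and T.~Taillefumier, \emph{Replica-mean-field limits of fragmentation-interaction-aggregation processes}, J. Appl. Probab., 59 (2022).

\bibitem{BT19} F.~Baccelli and T.~Taillefumier, \emph{Replica-mean-field limits for intensity-based neural networks}, SIAM J. Appl. Dyn. Syst., 18 (2019); arXiv:1902.03504.

\bibitem{BT21} F.~Baccelli and T.~Taillefumier, \emph{The pair-replica-mean-field limit for intensity-based neural networks}, SIAM J. Appl. Dyn. Syst., 20 (2021), pp.~165--207; arXiv:2004.06246.

\bibitem{BK} B.~Baeumer and C.~Kresin, \emph{Undecidability of stationarity for signed ReLU Hawkes processes}, arXiv:2612.04766, 2026.

\bibitem{Davydov} M.~Davydov, \emph{Propagation of chaos and Poisson Hypothesis for replica mean-field models of intensity-based neural networks}, Ann. Appl. Probab., 34 (2024), pp.~2107--2135.

\bibitem{DFHM} A.~Deligkas, J.~Fearnley, A.~Hollender, and T.~Melissourgos, \emph{Pure-Circuit: Strong inapproximability for PPAD}, in Proc. FOCS 2022; arXiv:2209.15149.

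\bibitem{DFS} C.~Dufourd, A.~Finkel, and Ph.~Schnoebelen, \emph{Reset nets between decidability and undecidability}, in Proc. ICALP 1998.

\bibitem{GL} A.~Galves and E.~L\"ocherbach, \emph{Infinite systems of interacting chains with memory of variable length---a stochastic model for biological neural nets}, J. Stat. Phys., 151 (2013), pp.~896--921.

\bibitem{Gutkin} B.~S. Gutkin, C.~R. Laing, C.~L. Colby, C.~C. Chow, and G.~B. Ermentrout, \emph{Turning on and off with excitation: the role of spike-timing asynchrony and synchrony in sustained neural activity}, J. Comput. Neurosci., 11 (2001), pp.~121--134.

\bibitem{Hawkes} A.~G. Hawkes, \emph{Spectra of some self-exciting and mutually exciting point processes}, Biometrika, 58 (1971), pp.~83--90.

\bibitem{Koole} G.~Koole, \emph{Monotonicity in Markov reward and decision chains: theory and applications}, Found. Trends Stoch. Syst., 1 (2007), pp.~1--76.

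\bibitem{Kras} M.~A. Krasnosel'ski\u{\i}, \emph{Positive Solutions of Operator Equations}, Noordhoff, 1964.

\bibitem{Maass} W.~Maass, \emph{Lower bounds for the computational power of networks of spiking neurons}, Neural Comput., 8 (1996), pp.~1--40.

\bibitem{Ocker} G.~K. Ocker, \emph{Dynamics of stochastic integrate-and-fire networks}, arXiv:2202.07751, 2022.

\bibitem{SS} V.~S. Sharma and P.~Srivastava, \emph{The PSPACE-hardness of understanding neural circuits}, arXiv:2006.08266, 2020.

\bibitem{SCWB} D.~Soloveichik, M.~Cook, E.~Winfree, and J.~Bruck, \emph{Computation with finite stochastic chemical reaction networks}, Nat. Comput., 7 (2008), pp.~615--633.

\bibitem{YT} L.~Yu and T.~Taillefumier, \emph{Metastable spiking networks in the replica-mean-field limit}, PLoS Comput. Biol., 18 (2022); arXiv:2105.01223.

\end{thebibliography}

\end{document}
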